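# Competitive Algorithms for Online Hard-Capacitated and Universal Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** In Universal Facility Location, each of $m$ sites charges an arbitrary non-decreasing function of the number of demands it serves. Hard capacities with non-uniform opening costs are a special case. We study the online metric problem, where the sites and their cost functions are known in advance and every assignment is irrevocable. We give a randomized algorithm which, against an oblivious adversary, is $O(\log^2 m)$-competitive in every metric. This equals the best published bound for capacities without opening costs. If the sites have constant doubling dimension or form an ultrametric, the ratio is $O(\log m)$, which is optimal. A deterministic variant has the optimal deterministic ratio $O(m)$ in general metrics. No capacity is violated, and the bounds depend neither on the cost functions nor on the number of demands.

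## 1 Introduction

A facility can rarely serve an unlimited number of demands at a fixed price. *Universal Facility Location* [16] models this by giving each site $z$ a non-decreasing function $f_z$ and charging $f_z(k)$ if $k$ demands are assigned to $z$. The goal is to minimize these charges plus the distances between the demands and their sites. The model covers uncapacitated facilities, concave and convex costs, and soft capacities. It also covers *hard capacities*, where a site has an opening cost and a limit on its load.

In the online problem, each demand must be assigned for good before the next one is seen. Two extreme cases have been studied separately. With opening costs and no capacities, we obtain Online Facility Location [17]. With capacities and no opening costs, we obtain Online Transportation, which for unit capacities is Online Metric Matching [13, 15]. This paper treats the general problem.

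**Related Work.** Offline, local search gives constant approximation ratios for hard capacities [20] and for Universal Facility Location [16]. The natural Linear Programming relaxation has an unbounded integrality gap already for hard capacities.

Online Facility Location is due to Meyerson [17]. Fotakis showed that its competitive ratio for $n$ demands is $\Theta(\frac{\log n}{\log\log n})$ [8]. He also gave the simple $O(\log n)$-competitive primal-dual algorithm SNFL [7], and asked for a general framework that covers related problems as well. In SNFL, demands hold credit, the credit gives each site a potential, and a facility opens when its potential covers its cost.

For Online Transportation with $m$ sites, no deterministic algorithm has a ratio below $2m-1$ [13, 15]. Harada and Itoh [10] achieved $O(m)$, and Arndt et al. [1] achieved $2m-1$. The randomized ratio is $\Omega(\log m)$ [18]. The best published upper bound in general metrics is $O(\log^2 m)$, due to Bansal et al. [3] for unit capacities and to Kalyanasundaram, Pruhs and Stein [14] for arbitrary ones. For unit capacities and constant doubling dimension, Gupta and Lewi [9] obtained $O(\log m)$.

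Earlier online results that combine opening costs with loads restrict or relax the problem. Cygan et al. [4] assume uniform costs and capacities, and allow a new facility at every demand. Their impossibility results for non-uniform costs or capacities concern sites that are revealed online. Azar et al. [2] allow non-metric assignment costs, but control the loads only up to a polylogarithmic factor. Nguyen [19] extends SNFL to costs that depend on the assigned demands, with a ratio that depends on the cost functions.

**Contribution.** To our knowledge, we give the first polylogarithmic competitive ratio for Online Facility Location with non-uniform hard capacities that are never violated. The result holds for all non-decreasing cost functions, provided that they and the sites are known in advance.

Let $\mathrm{Fac}^*$ and $\mathrm{Asg}^*$ be the facility and assignment costs of an optimal solution. We prove the following bounds on the cost, in expectation against an oblivious adversary when the algorithm is randomized.

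| Sites | Algorithm | Cost | Lower bound on the ratio |
|---|---|---|---|
| any metric | randomized | $O(\log m)\mathrm{Fac}^*+O(\log^2 m)\mathrm{Asg}^*$ | $\Omega(\log m)$ |
| constant doubling dimension | randomized | $O(\log m)(\mathrm{Fac}^*+\mathrm{Asg}^*)$ | $\Omega(\log m)$ |
| ultrametric | randomized | $O(\log m)(\mathrm{Fac}^*+\mathrm{Asg}^*)$ | $\Omega(\log m)$ |
| any metric | deterministic | $O(\log m)\mathrm{Fac}^*+O(m)\mathrm{Asg}^*$ | $2m-1$ |

The coefficient of $\mathrm{Fac}^*$ is asymptotically optimal in every row, even for uncapacitated facilities of uniform cost. In particular, in Euclidean spaces of fixed dimension, the randomized ratio for arbitrary cost functions has the same order in $m$ as for the classical problem. In general metrics a factor of $\log m$ remains between our bounds, as it does between the published bounds for Online Transportation.

From SNFL we take the accounting by credits and potentials. Since the relaxation is weak, we compare the credits directly with an integral solution. We also use several known devices:

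- virtual reassignment with priority for nearby demands [3, 1];
- the price per unit of capacity, as for soft capacities [11];
- the ruler order for hitting intervals online [5];
- random hierarchical partitions [6] and exponential perturbations [12].

The two main new ingredients are a charging argument in which facilities that fill up pay for wasted credit, and a coupling that keeps all purchases independent of the random choices used for assignment.

**Problem Definition and Notation.** We are given a metric space $(M,d)$ and a set $Z\subseteq M$ of $m\ge2$ sites. Each site $z$ has a non-decreasing function $f_z:\{0,1,2,\dots\}\to[0,\infty]$ with $f_z(0)=0$. Demands $x_1,\dots,x_n\in M$ arrive in order, and $n$ is unknown. Demand $x_t$ must be assigned at once and permanently to a site $z_t$. The cost is
$$\sum_{z\in Z} f_z\big(|\{t:z_t=z\}|\big)+\sum_{t} d(x_t,z_t).$$
We consider only sequences that have a solution of finite cost. An algorithm is $\rho$-competitive if, on every such sequence, its expected cost is at most $\rho$ times the optimal cost.

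Logarithms are to base 2. The *doubling dimension* of $Z$ is the least $\kappa\ge1$ such that every subset of $Z$ can be split into at most $2^\kappa$ parts of at most half its diameter. Always $\kappa\le\log m$. We set $L=\lfloor\log m\rfloor+1$ and $K=50L$.

**Organization.** Section 2 describes the algorithm and states the results. Section 3 proves its invariants. Sections 4 and 5 bound the assignment and facility costs. Section 6 constructs the hierarchies that the algorithm uses and gives the lower bounds. Section 7 lists what remains open.

## 2 The Algorithm

We describe the algorithm for demands located at sites. Any other demand is treated as if it had arrived at its nearest site.

**Blocks.** We cut each function $f_z$ into *blocks*. For an integer $i$, the integers $k\ge1$ with $2^{i-1}<f_z(k)\le2^i$ form a block $b$ of *price* $c_b=2^i$. Those with $f_z(k)=0$ form a *free* block, of price 0. Empty blocks are dropped. The *capacity* $u_b$ of a block is its cardinality, which may be infinite. We regard $b$ as a facility at $z$ with $u_b$ places. There are at most $m$ blocks of each price. We write $c(X)$ for the total price of a set $X$ of blocks.

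Each block has a *potential* $p(b)\le c_b$, initially 0. It is *open* if $p(b)=c_b$, and *closed* otherwise. Open blocks are ordered by age. The free blocks are the oldest, in any fixed order.

**Hierarchies.** A *hierarchy* is a sequence $(\mathcal P_j)_{j\in\mathbb Z}$ of partitions of $Z$ into *clusters*, where $\mathcal P_j$ refines $\mathcal P_{j+1}$ and $\mathcal P_j=\{Z\}$ for large $j$. It is *$h$-searchable* if every $C\in\mathcal P_j$ satisfies two conditions.

1. The diameter of $C$ is at most $h2^j$.
2. There is a distribution on rankings of $C$ with the following property. For every fixed chain $C\supseteq X_1\supseteq\dots\supseteq X_r\neq\emptyset$, the walk through the top-ranked sites of $X_1,\dots,X_r$ has expected length at most $h2^j$.

For sites $y,z$, let $\delta(y,z)$ be the sum of $2^j$ over the levels $j$ at which $y$ and $z$ lie in different clusters. Condition 1 implies $d(y,z)\le h\,\delta(y,z)$.

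The algorithm is given an $h$-searchable hierarchy. A *node* is a pair $v=(j,C)$ with $C\in\mathcal P_j$. Its parent is the node of level $j+1$ whose cluster contains $C$. The *credit* of level $j$ is $w_j=h2^j$. The blocks available at $v$ are
$$B(v)=\{b:\ b\text{ is at a site of }C\text{ and }w_ju_b\ge Kc_b\}.$$
The sets $B(v')$ of the children $v'$ of $v$ are disjoint subsets of $B(v)$.

**The payment order.** The sets $B(v)$ form a laminar family. So we can arrange the blocks of positive price from left to right in such a way that each $B(v)$ is an interval. To do so, fix at each node an order of its children's sets and its remaining blocks, and compare two blocks at the lowest node where both are available.

For each positive price, number the blocks of that price $1,2,\dots$ from left to right. The *height* of the block numbered $q$ is the largest $\nu$ such that $2^\nu$ divides $q$. There are at most $L$ different heights. The *payment order* lists the blocks by increasing price, and those of equal price by decreasing height, with ties broken arbitrarily. Every block has finitely many predecessors in this order.

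**Tokens.** Each demand creates a *token*, which climbs the hierarchy. The time a token spends at one node is a *stay*. A stay at $v=(j,C)$ has a *pool*, which is a subset of $B(v)$ and is initially empty. It also has its own independent random ranking of $C$, drawn as in Condition 2. Stays are ordered by level, and within a level by time of creation. The words *earlier* and *later*, applied to stays, refer to this order.

In each round, every token *books* a place in one block and *occupies* a place in a possibly different block. Bookings and occupations are counted separately. A block $b$ is *fully booked* if it has $u_b$ bookings, and *fully occupied* if it has $u_b$ occupants.

Let $\varepsilon>0$ be the least positive number among the values of the functions $f_z$ and the distances between sites. Token $t$ starts at the largest level $j_t$ with $w_{j_t}\le\varepsilon/(2t^2)$. The clusters of that level are singletons, and $\sum_t w_{j_t}\le\varepsilon$. The algorithm is given in Fig. 1.

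```
round t (demand x_t arrives):
  create a stay for token t at the node (j_t, {x_t})
  cancel all bookings and occupations
  for each current stay s in order, including those created below:
    let v = (j, C) be the node of s
    if all blocks of pool(s) are fully booked then
      pay(v);  pool(s) <- the open blocks of B(v)
    if all blocks of pool(s) are fully booked then           [departure]
      end s and create a stay for its token at the parent of v
    else                                                     [placement]
      book the oldest block of pool(s) that is not fully booked
      if s occupied a block in round t-1 and it is not fully occupied then
        occupy that block again
      else
        among the blocks of pool(s) that are not fully occupied,
        occupy one whose site is ranked highest by s
  assign x_t to the site that has more occupants than in round t-1

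pay(v), where v = (j, C):
  use credit w_j to raise the potentials of the closed blocks of B(v),
    one block at a time in payment order, each until it opens
  discard any credit left when B(v) has no closed block
```

**Fig. 1.** The algorithm Book-and-Occupy. Ties are broken by a fixed rule.

**Intuition.** Capacities cause two difficulties. First, in the analysis of SNFL an open facility is permanent progress, whereas here it may fill up. This is why a block is available only to tokens whose credit is at least $K$ times its price per place. The tokens that fill a block have then paid $K$ times its price, which is enough to cover the progress that was lost.

Second, a random choice protects a token against repeated displacement only while its options shrink. If new places keep appearing just when they are needed, the token can be chased through all the sites. Hence a token chooses from a frozen pool, and pays again whenever it needs a new one. These payments must not depend on the token's ranking, since they affect the tokens that displace it. They are therefore driven by the bookings, which do not use the rankings. Booking the oldest block first guarantees that a pool never runs out of places to occupy before it runs out of places to book.

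**Theorem 1.** *Consider $m\ge2$ sites of doubling dimension $\kappa$ with arbitrary non-decreasing cost functions, all known in advance. With a suitable hierarchy, Book-and-Occupy has the following guarantees, where (a) and (b) hold against an oblivious adversary.*

*(a) Its expected cost is $O(\log m)\mathrm{Fac}^*+O(\kappa\log m)\mathrm{Asg}^*$. In particular, it is $O(\log^2m)$-competitive in every metric.*

*(b) If the sites form an ultrametric, it is $O(\log m)$-competitive.*

*(c) In every metric, it can be made deterministic with cost $O(\log m)\mathrm{Fac}^*+O(m)\mathrm{Asg}^*$.*

*All hidden constants are absolute.*

### 2.1 Preliminaries

Fix a demand sequence and any solution of finite cost, which assigns $x_t$ to $z_t^*$. We let $\mathrm{Fac}^*$ and $\mathrm{Asg}^*$ denote its costs, and we never use its optimality.

Moving every demand to its nearest site changes the cost of any assignment by at most $\mathrm{Asg}^*$. So it suffices to prove Theorem 1 for demands at sites, which we assume from now on. Let
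$$\Delta^*=\sum_t\delta(x_t,z_t^*).$$

If the fixed solution has load $k$ at $z$, take the blocks of $z$ that meet $\{1,\dots,k\}$. Let $B^*$ be the set of all blocks taken. At each site their positive prices are distinct powers of two, each less than $2f_z(k)$. Hence
$$c(B^*)\le4\,\mathrm{Fac}^*.\tag{1}$$
We give each demand $t$ a block $b_t^*\in B^*$ at $z_t^*$, so that no block $b$ receives more than $u_b$ demands.

A *payment* is a call of pay. Let $W$ be the total credit of all payments, including discarded credit. For a given hierarchy, the stays, pools, bookings and payments do not depend on the rankings. In particular, $W$ does not.

### 2.2 Outline of the Analysis

We first show that bookings dominate occupations (Lemma 1) and that both only grow (Lemma 2). This makes the algorithm well defined. Its expected assignment cost is at most $2W$ (Lemma 3), and its facility cost is at most $W$ (Lemma 4).

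To bound $W$, we single out the *anchored* payments. Their credit is at most $O(\log m)$ times the price of $B^*$ and of the blocks that fill up (Lemma 5). The remaining payments are controlled by counting departures (Lemma 6). Together these give $W=O(\log m)\mathrm{Fac}^*+O(h)\Delta^*+O(\varepsilon)$ (Lemma 7). Theorem 1 follows by choosing the hierarchy.

## 3 Basic Properties

Every round terminates. At a sufficiently high level, the only cluster is $Z$, all blocks of $B^*$ are available, and a single payment opens them all. They have at least $n$ places in total, so no token departs from that level.

Call a set of blocks *initial* if it is an initial segment of the order by age. Every pool at $v$ has the form $A\cap B(v)$ with $A$ initial.

**Lemma 1 (Main Invariant).** *Let $A$ be initial and let $v$ be a node of level $j$. At any moment of a round at which no stay above level $j$ has been placed, $A\cap B(v)$ has at least as many bookings as occupants.*

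*Proof.* We use induction on $j$. Below the level of all stays, both numbers are zero.

Until a stay of level $j$ is placed, all bookings and occupations in $B(v)$ come from stays at proper descendants of $v$. They lie in the disjoint sets $B(v')$ of the children of $v$, so the claim follows by summing over the children.

Placements at other nodes of level $j$ do not affect $B(v)$. Consider a placement at $v$ which books a block $b$. If $b\in A$, the number of bookings grows by one and the number of occupants by at most one. If $b\notin A$, all blocks of $A\cap B(v)$ are older than $b$. They are therefore in the pool, and they are fully booked by the choice of $b$. The number of bookings then equals the total capacity of $A\cap B(v)$, which the number of occupants cannot exceed. □

**Corollary 1.** *When a stay is about to be placed, some block of its pool is not fully occupied. When a token departs from $v$, all open blocks of $B(v)$ are fully occupied.*

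*Proof.* In the first case the pool has fewer bookings than places, and Lemma 1 applies.

In the second case, $B(v)$ has equally many bookings and occupants, since both numbers count the stays placed so far at $v$ and its descendants. Only open blocks are booked or occupied, and all open blocks of $B(v)$ are fully booked. □

**Lemma 2.** *Let $s$ be any stay of the execution and let $b$ be a block. The number of places in $b$ booked in round $t$ by $s$ and the stays earlier than $s$ is non-decreasing in $t$. The same holds for the places occupied.*

*Proof.* We use induction along the order of the stays, for all blocks at once. Compare rounds $t-1$ and $t$. If $s$ held no place in $b$ in round $t-1$, the inductive hypothesis suffices. Otherwise it is enough to show that in round $t$ either $s$ holds a place in $b$ again, or the earlier stays hold all $u_b$ places.

Suppose that $s$ booked $b$ in round $t-1$. The blocks of its pool older than $b$ were then fully booked by earlier stays. By induction, they are so again in round $t$. If the earlier stays do not fully book $b$, then $s$ neither pays nor ends, and it books $b$.

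Suppose that $s$ occupied $b$ in round $t-1$. If $s$ ends in round $t$, then $b$ is fully occupied by Corollary 1. Otherwise $s$ occupies $b$ again unless $b$ is fully occupied. □

Apply Lemma 2 to the last stay in the order. A block that is fully booked at some moment is then fully booked at the end of the execution. Also, no block loses occupants from one round to the next. There are $t$ occupants after round $t$, so exactly one site gains an occupant, and the assignment in Fig. 1 is well defined. After every round, the load of each site equals its number of occupants.

## 4 Assignment Cost

**Lemma 3.** *The expected assignment cost is at most $2W$.*

*Proof.* The *position* of a token is the site of the block it occupies. Token $t$ has initial position $x_t$. In round $t$, draw an arc from the old to the new position of every token. If $z_t\ne x_t$, the out-degree exceeds the in-degree by one at $x_t$, the opposite holds at $z_t$, and all other sites are balanced. So the arcs contain a path from $x_t$ to $z_t$. By the triangle inequality, the assignment cost is at most the total distance moved by the tokens.

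Every stay pays in its first round, because its pool is empty. Consider a payment by a stay $s$ at $(j,C)$. Its *phase* consists of the rounds in which $s$ is placed using the pool created by this payment. Every move of a token belongs to a phase of one of its stays.

For a round $t$ of the phase, let $X_t$ be the set of sites having a block of the pool that is not fully occupied by the stays earlier than $s$. These sets are non-empty by Corollary 1, and they form a decreasing chain by Lemma 2. The occupations of the earlier stays depend only on the rankings of those stays. Thus the chain is independent of the ranking of $s$.

Whenever the token moves in a round $t$ of the phase, it moves to the top-ranked site of $X_t$. Its first move starts in $C$, so it has length at most $h2^j$. The remaining moves shortcut the walk through the top-ranked sites of the chain. By Condition 2, their expected total length is at most $h2^j$. So the phase costs at most $2w_j$ in expectation, and we sum over all payments. □

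## 5 Facility Cost

Let $F$ be the set of blocks that are fully booked at the end of the execution.

**Lemma 4.** *The facility cost is at most $W$. Moreover, $c(F)\le W/K$.*

*Proof.* Let $c$ be the largest price of an occupied block at a site $z$. The load of $z$ is at most the number of integers $k\ge1$ with $f_z(k)\le c$. Since $f_z$ is non-decreasing, $z$ charges at most $c$. Occupied blocks are open, and the total price of the open blocks is at most $W$.

A block $b\in F$ is booked by $u_b$ stays in the last round. Each of them has made a payment, of credit at least $Kc_b/u_b$ by the definition of $B(v)$. Different blocks are booked by different stays, so $Kc(F)\le W$. □

In particular the facility cost is finite, so no hard capacity is violated. It remains to bound $W$.

We call the blocks of $B^*\cup F$ *anchors*. A payment at $v$ is *anchored* if

- (A1) the pool it creates is contained in $F$, and
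- (A2) right after the payment, some anchor in $B(v)$ is still closed.

Let $W_a$ be the total credit of the anchored payments.

**Lemma 5.** $W_a\le5L\,c(F)+4L\,c(B^*)$.

*Proof.* Consider an anchored payment at $v$. By (A2), no credit is discarded. By (A1), the blocks it opens belong to $F$. The only other block that can receive credit is the first block of $B(v)$, in payment order, that is closed after the payment. Call this block *pending*, and let $P$ be the set of blocks that are pending for some anchored payment. Potentials never exceed prices, so
$$W_a\le c(F)+c(P).\tag{2}$$

Let $b$ have number $q$ and height $\nu$ among the blocks of its price. The *fences* of $b$ are the blocks of the same price numbered $q-2^\nu$ and $q+2^\nu$, if they exist. A fence has greater height than $b$, so it precedes $b$ in the payment order. The *range* of $b$ is the closed interval between its fences in the left-to-right arrangement. It is unbounded on a side that has no fence.

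We claim that the range of each $b\in P$ contains an anchor of price at least $c_b$. Let $b$ be pending for a payment at $v$, and let $a\in B(v)$ be a closed anchor given by (A2). Since $b$ is the first closed block, $c_a\ge c_b$. If $a$ lies in the range of $b$, we are done. Otherwise a fence of $b$ lies between $b$ and $a$. This fence belongs to $B(v)$, because $B(v)$ is an interval. It precedes $b$ in the payment order, so it is open. By (A1) it belongs to $F$, and hence it is an anchor of price $c_b$. This proves the claim.

The ranges of blocks with the same price and height meet only in their endpoints. So, for each price, an anchor lies in at most $2L$ ranges. Charging each pending block to an anchor given by the claim, we obtain
$$c(P)\le\sum_{a\in B^*\cup F}2L\sum_{i:\,2^i\le c_a}2^i\le4L\big(c(B^*)+c(F)\big).$$
Together with (2), this proves the lemma. □

Every departure immediately follows a payment by the same stay. We call the departure anchored if that payment is anchored. For a node $v$, let $R_v$ be the set of all tokens that start at $v$ or at a descendant of $v$. Let $e_v$ be the number of tokens $t\in R_v$ with $b_t^*\notin B(v)$.

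**Lemma 6.** *(i) Every stay makes at most two payments that are not anchored. (ii) At most $e_v$ departures from $v$ are not anchored.*

*Proof.* (i) Suppose that a stay at $v$ makes $r$ payments, creating pools $Q_1,\dots,Q_r$. A stay pays again only when its pool is fully booked. Hence $Q_i\subseteq F$ for all $i<r$.

Let $i\le r-2$. The token did not depart after payment $i+1$. So $Q_{i+1}$ contained a block $b$ that was not fully booked at that moment, while all blocks of $Q_i$ were. Thus $b\in B(v)\setminus Q_i$, which means that $b$ was closed right after payment $i$. Since $b\in Q_{i+1}\subseteq F$, it is an anchor. So payment $i$ is anchored.

(ii) At a departure the new pool is fully booked, so (A1) holds. If the departure is not anchored, then (A2) fails. All blocks of $B^*\cap B(v)$ are therefore open and fully booked. Let $U$ be their total capacity. At this moment at least $U$ tokens of $R_v$ are placed at $v$ or its descendants, and none of them has departed from $v$. Hence this departure is among the first $|R_v|-U$ departures from $v$. At most $U$ tokens have $b_t^*\in B(v)$, so $|R_v|-U\le e_v$. □

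**Lemma 7.** $W\le840L\,c(B^*)+8h\Delta^*+4\varepsilon$.

*Proof.* Let $E=\sum_{v=(j,C)}w_je_v$. A token $t$ with $b_t^*=b$ is counted at no more than one node per level. It is counted at level $j$ only if $x_t$ and $z_t^*$ are separated at that level, or if $w_j<Kc_b/u_b$. The levels of the first kind contribute at most $h\,\delta(x_t,z_t^*)$. Those of the second kind contribute at most $2Kc_b/u_b$, and nothing if $u_b=\infty$. At most $u_b$ tokens have $b_t^*=b$, so
$$E\le h\Delta^*+2Kc(B^*).\tag{3}$$

Let $S$ be the sum, over all stays, of the credit of their level. The first stays of the tokens contribute at most $\varepsilon$. Every other stay is created by a departure from the level below, where the credit is half as large. Lemma 6(ii) gives
$$S\le\varepsilon+2(W_a+E).$$
By Lemma 6(i),
$$W\le W_a+2S\le5W_a+4E+2\varepsilon.$$
Lemmas 4 and 5 and the choice $K=50L$ give $W_a\le W/10+4L\,c(B^*)$. Since $W$ is finite, we can rearrange to obtain
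$$W\le40L\,c(B^*)+8E+4\varepsilon.$$
Substituting (3) completes the proof. □

**Corollary 2.** *With an $h$-searchable hierarchy and demands at sites, the expected cost of Book-and-Occupy is $O(\log m)\mathrm{Fac}^*+O(h)\Delta^*$.*

*Proof.* By Lemmas 3 and 4, the expected cost is at most $3W$. If the fixed solution has positive cost, then
$$\varepsilon\le\mathrm{Fac}^*+\mathrm{Asg}^*\le\mathrm{Fac}^*+h\Delta^*,$$
and we apply Lemma 7 and (1).

If its cost is zero, the demands at each site fit into the free block of that site. Then no token ever departs. Every demand is assigned to its own site, and the algorithm also pays zero. □

## 6 Hierarchies and Lower Bounds

We obtain rankings by applying the perturbations of Kalai and Vempala [12] at every scale.

**Lemma 8.** *A hierarchy whose level-$j$ clusters have diameter at most $2^j$, for all $j$, is $48\kappa$-searchable.*

*Proof.* Let $C$ have diameter at most $D=2^j$. By repeated splitting we obtain partitions $\mathcal Q_0=\{C\},\mathcal Q_1,\dots$, ending with singletons, where $\mathcal Q_k$ has at most $2^{\kappa k}$ cells of diameter at most $D2^{-k}$.

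For $k\ge1$, give each cell of $\mathcal Q_k$ an independent exponential random variable of mean $\tau_k=(2/3)^k$. The *score* of a site is the sum of the variables of its cells. We rank the sites by decreasing score. The maximum of $N$ independent exponential variables of mean 1 has expectation at most $1+\ln N$. So the largest score $G$ satisfies
$$\mathbb E[G]\le\sum_{k\ge1}\tau_k(1+\kappa k)=2+6\kappa\le8\kappa.$$

Fix a chain of subsets. By the triangle inequality, we may assume that each step deletes one site. We claim that, for every step and every $k\ge1$,
$$\Pr[\text{the top site changes its cell in }\mathcal Q_k]\le\frac{\mathbb E[\text{decrease of the top score}]}{\tau_k}.\tag{4}$$

Let $Q\in\mathcal Q_k$ contain the deleted site, and condition on all variables except that of $Q$. If the current set has no site outside $Q$, the probability is zero. Otherwise let $Y$ be the best score in $Q$ minus the best score outside $Q$, both taken in the current set before the deletion. Let $\gamma\in[0,\infty]$ be the amount by which the deletion lowers the best score in $Q$. It is fixed by the conditioning.

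Almost surely, the cell changes only if $0<Y<\gamma$. The top score decreases by $\min\{\max\{Y,0\},\gamma\}$. Since $Y$ is a shifted exponential variable, its density at $y$ is at most $\Pr[Y>y]/\tau_k$. Integrating over $0<y<\gamma$ gives (4).

Scores are non-negative, so the top score decreases by at most $G$ in total. By (4), the expected number of changes of cell in $\mathcal Q_k$ is at most $8\kappa/\tau_k$. A move between two sites that are first separated by $\mathcal Q_k$ has length at most $D2^{1-k}$. The expected length of the walk is therefore at most
$$\sum_{k\ge1}D2^{1-k}\cdot8\kappa\,(3/2)^k=48\kappa D.\qquad\square$$

*Proof of Theorem 1.* (a) Fakcharoenphol, Rao and Talwar [6] proved that every metric on $m$ points has a random hierarchy whose level-$j$ clusters have diameter at most $2^j$, and which satisfies $\mathbb E[\delta(y,z)]=O(\log m)\,d(y,z)$ for all $y,z$. Up to a constant factor, $\delta$ is the distance in their tree. We draw this hierarchy before the first demand arrives, so $\mathbb E[\Delta^*]=O(\log m)\mathrm{Asg}^*$. Now apply Lemma 8 and Corollary 2.

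(b) In an ultrametric, $d(y,z)\le2^j$ is an equivalence relation. Let $\mathcal P_j$ consist of its classes. Two sites are separated only at levels with $2^j<d(y,z)$, so $\delta\le2d$. Lemma 8 gives $h=48\kappa=O(\log m)$, and Corollary 2 applies.

(c) We use the spanning-tree searches of [10, 1]. Let $\mathcal P_j$ consist of the connected components of the graph that joins sites at distance at most $2^j$. Again $\delta\le2d$. Each cluster has a spanning tree of length at most $m2^j$, and we rank its sites in a fixed preorder of that tree. Along a decreasing chain, the top site only advances in this order, so its walk has length at most $2m2^j$. The hierarchy is thus $2m$-searchable without any randomness, and Corollary 2 applies. □

The coefficient of $\mathrm{Asg}^*$ in (c) is asymptotically optimal, because the lower bound of $2m-1$ in [13, 15] uses instances with $\mathrm{Fac}^*=0$. The other lower bounds in the table follow from the construction of Fotakis [8]. We restate it in terms of $m$ for completeness.

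**Proposition 1 (after [8]).** *Consider $m$ uncapacitated sites of opening cost 1, either on the line or in an ultrametric. Suppose that a randomized online algorithm always has expected cost at most $\alpha\,\mathrm{Fac}^*+\beta\,\mathrm{Asg}^*$, where $\alpha$ and $\beta$ depend only on $m$. Then $\alpha\ge(\lfloor\log m\rfloor-1)/2$.*

*Proof.* Let $r=\lfloor\log m\rfloor$, and let $\lambda>2r$ be an integer. We use one site for each string in $\{0,1\}^r$, and put any remaining sites far away. Two strings that first differ in position $k$ are to be at distance between $\lambda^{-k}/2$ and $2\lambda^{-k}$. The distance $\lambda^{-k}$ is such an ultrametric. On the line, we place the string $\sigma$ at $\sum_k\sigma_k\lambda^{-k}$.

Choose $\sigma$ uniformly at random, and let $Z_i$ be the set of strings that share its first $i$ bits. In phase $i=1,\dots,r$, we present $\lambda^i$ demands at the string formed by these $i$ bits followed by zeros. Opening only $\sigma$ costs at most $1+2r/\lambda<2$. So an optimal solution has $\mathrm{Fac}^*=1$ and $\mathrm{Asg}^*\le2r/\lambda$.

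Let $i<r$. If the algorithm has no facility in $Z_i$ at the end of phase $i$, it has paid at least $1/2$ for the assignments of that phase. Otherwise it has a facility in $Z_i\setminus Z_{i+1}$ with probability at least $1/2$, since the next bit of $\sigma$ is still unknown. The sets $Z_i\setminus Z_{i+1}$ are disjoint, so the expected cost is at least $(r-1)/2$. Hence $\alpha+2r\beta/\lambda\ge(r-1)/2$, and we let $\lambda$ tend to infinity. □

## 7 Conclusions

Credits and potentials, which SNFL uses for uncapacitated facilities, can be made to work for all non-decreasing cost functions on a known set of $m$ sites. The randomized competitive ratio is $\Theta(\log m)$ for ultrametrics and for constant doubling dimension. The deterministic ratio in general metrics is $\Theta(m)$.

We have not determined the randomized ratio in general metrics, where our bounds are $\Omega(\log m)$ and $O(\log^2m)$. The gap lies entirely in the coefficient of $\mathrm{Asg}^*$. Our analysis does not use a transportation algorithm as a black box. It would be interesting to know whether every $\rho$-competitive algorithm for Online Transportation yields a ratio of $O(\rho+\log m)$ for the universal problem.

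Our bounds depend on the number of sites, whereas those of [7, 8] depend on the number of demands. The best ratio for the universal problem as a function of $n$ alone is also left open.
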